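\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\biboptions{sort&compress}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Fb}{\bm{F}}
\newcommand{\Gb}{\bm{G}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Zb}{\bm{Z}}
\newcommand{\hb}{\bm{h}}
\newcommand{\sv}{\bm{s}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Universal Approximation for\\ Implicit Fourier Neural Operators (IFNOs)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The implicit Fourier neural operator (IFNO) predicts the response of a material by repeating one residual layer. You, Zhang, Ross, Lee and Yu gave a universal approximation theorem for this architecture by emulating a fixed point solver with neural networks. We give a short proof that emulates no solver and invokes no approximation theorem. An explicit formula approximates any continuous function by a difference of two maxima of affine functions, and an IFNO built from a cyclic shift computes such maxima exactly. The original theorem asserts a uniform error bound over all loadings in $\real^M$. In that generality it is false, as we show with a nonlinear Darcy problem. We prove it on every bounded set of loadings, under the original assumptions and for the original architecture. For unbounded sets, including $\real^M$, we prove it under a condition that is also necessary.
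\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

When the constitutive law of a material is unavailable, the map from loading to displacement can be learned from data. Neural operators, such as the Fourier neural operator (FNO) \cite{li}, are designed for this task. In \cite{you}, You, Zhang, Ross, Lee and Yu introduced the implicit FNO (IFNO), whose hidden layers are residual and share one set of parameters. Their main theoretical result \cite[Theorem~1]{you} says that these constraints do not prevent universality: if a discretized problem is solved by a convergent fixed point iteration, then IFNOs approximate its solution map to any accuracy.

The argument in \cite{you} follows the solver. It approximates the increment of the iteration by a shallow network, using the classical density theorem \cite{pinkus}. An IFNO layer has no weight matrix outside its activation, so the outer matrix of the shallow network is removed by means of a right inverse and a commutation with the activation. Finally, the error is propagated through the layers by a Lipschitz estimate.

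In this work we avoid all three steps. For the ReLU function $\sigma$ we have
\begin{equation}\label{eqn:max}
y+\sigma(z-y)=\max\{y,z\},
\end{equation}
and the left-hand side already has the form of an IFNO layer. It is therefore natural to approximate the solution map by maxima and to let the network evaluate them without error.

The statement itself needs one correction. The error bound in \cite{you} is asserted for all loadings in $\real^M$, whereas the density theorem behind it holds only on compact sets. No other proof can remove this restriction in general, because the unrestricted statement is false. Our results are the following.
\begin{enumerate}
\item We prove the theorem on every bounded set of loadings (Theorem~\ref{thm:main}(i)). The construction is explicit, and its only analytic ingredients are compactness and uniform continuity.
\item We determine exactly when the conclusion holds on an arbitrary set of loadings (Theorem~\ref{thm:main}(ii)). The construction thus covers every instance in which the original statement is true.
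\item We give a uniformly elliptic problem that satisfies the assumptions of \cite{you} on $\real^M$, and for which every IFNO has uniform error at least $1$ (Proposition~\ref{prop:darcy}).
\end{enumerate}

Section~\ref{sec:background} sets up the problem and credits the ideas we use. Section~\ref{sec:ifno} contains the theorem and its complete proof. The counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses the scope of the result.

\section{Background and Related Work}\label{sec:background}

\subsection{Problem statement: Approximating a discrete solution operator}

We work in the setting of \cite[Section~3.2]{you}. Fix nodes $x_1,\dots,x_M\in\real$ and a nonempty set $\mcD\subset\real^M$ of admissible loadings. To each $\Fb=[F_1,\dots,F_M]\in\mcD$, a discretized boundary value problem assigns a solution $\Ub^*(\Fb)\in\real^M$. We seek one network whose output is close to $\Ub^*(\Fb)$, in the Euclidean norm $\|\cdot\|$, for every $\Fb\in\mcD$.

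A function on $\real^M$ is \emph{max-affine} if it is the maximum of finitely many affine functions. We write
\[
\mcA:=\{u-v:\ u\text{ and }v\text{ are max-affine on }\real^M\}.
\]
This is the class of continuous piecewise affine functions with finitely many pieces \cite{kripfganz}, although we will use only its definition.

\subsection{Three relevant lines of work}

\paragraph{Universality of neural operators} The universality of FNOs was proved in \cite{kovachki}, and Marwah et al.\ \cite{marwah} deduced from it the universality of a deep equilibrium variant. Lanthaler, Li and Stuart \cite{lanthaler} showed that one averaging layer suffices when the lifting and the projection are themselves nonlinear networks. These arguments concern other architectures, and they rest on approximation theorems for ordinary networks. For IFNOs, a multi-task version of the theorem of \cite{you} is stated in \cite{metano}. We take from \cite{you} the idea of retaining only the zero Fourier mode.

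\paragraph{Differences of maxima} The density of $\mcA$ on compact sets is well known and underlies the universality of maxout networks \cite{goodfellow}. Our formula \eqref{eqn:formula} is a variant of the interpolant of Siahkamari et al.\ \cite[Proposition~3]{siahkamari}, which adds and subtracts a quadratic. The argument that ReLU networks belong to $\mcA$ is also standard; see \cite[Proposition~4]{siahkamari}, and \cite{baheri} for the piecewise linearity of FNOs on a fixed grid. The limits of uniform approximation by ordinary networks on the whole space are studied in \cite{nuland}.

\paragraph{Computing maxima by iteration} Running maxima have been used to prove universality for narrow networks \cite{hanin} and for residual networks \cite{park,murari}, with weights that may change from layer to layer. The closest of these constructions is that of Murari, Furuya and Sch\"onlieb \cite{murari}, who lift the input to a list of affine functions and then use \eqref{eqn:max} to represent piecewise affine functions exactly. Our recursion \eqref{eqn:ring} is the max-consensus protocol on a directed cycle; see, e.g., \cite{manathara}. What we add is the observation that a single shared IFNO layer runs this protocol, with affine pointwise maps to load its input and read its output.

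\section{Implicit Fourier Neural Operators (IFNOs)}\label{sec:ifno}

\subsection{The network architecture}

We write the network of \cite[Theorem~1]{you} one node at a time. Node $j$ carries a feature $\hb_j^l\in\real^d$ at layer $l$. The lifting, iterative and projection layers are
\begin{align}
\hb_j^0&=P_j[x_j,F_j]^{\mathrm T}+\bm p_j,\label{eqn:lift}\\
\hb_j^{l+1}&=\hb_j^l+\Delta t\,\sigma\bigl(V\sv^l+\bm c_j\bigr),\qquad \sv^l:=\sum_{i=1}^M\hb_i^l,\label{eqn:layer}\\
\mcG[\Fb;\theta]_j&=Q_{2,j}\bigl(Q_{1,j}\hb_j^L+\bm q_{1,j}\bigr)+q_{2,j}.\label{eqn:proj}
\end{align}
Here $\sigma(y)=\max\{0,y\}$ acts entrywise, $P_j\in\real^{d\times2}$, $V,Q_{1,j}\in\real^{d\times d}$, and $Q_{2,j}\in\real^{1\times d}$. The step $\Delta t>0$ is prescribed and may depend on the depth $L$. Collecting the nodal blocks gives the parameter set $\theta=\{P,\bm p,Q_1,Q_2,\bm q_1,\bm q_2,\bm C,V\}$ of \cite{you}, where the output $\mcG[\Fb;\theta]$ is denoted by $\mathcal Q\circ(\mathcal L^{IFNO})^L\circ\mathcal P([\Ub^0,\Fb]^{\mathrm T})$. Our lifting and projection are strictly pointwise, so the nodes communicate only through the sum $\sv^l$.

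\subsection{Universal approximation properties}

The following hypotheses are those of \cite{you} when $\mcD=\real^M$.

\begin{assumption}\label{asp:1}
A continuous map $\mcR:\real^M\times\real^M\to\real^M$ is given, with $\mcR(\Ub^*(\Fb),\Fb)=\bm 0$ for $\Fb\in\mcD$. It is Lipschitz in its first argument, with a constant $m$ that does not depend on $\Fb$.
\end{assumption}

\begin{assumption}\label{asp:2}
The iterates $\Ub^0=[x_1,\dots,x_M]$, $\Ub^{l+1}=\Ub^l+\mcR(\Ub^l,\Fb)$ converge to $\Ub^*(\Fb)$, uniformly for $\Fb\in\mcD$.
\end{assumption}

\begin{theorem}[Universal approximation]\label{thm:main}
Suppose that Assumptions~\ref{asp:1}--\ref{asp:2} hold.
\begin{enumerate}
\item[(i)] If $\mcD$ is bounded, then for every $\varepsilon>0$ there are a feature dimension $d$, a depth $L$ and parameters $\theta$ such that
\begin{equation}\label{eqn:goal}
\|\mcG[\Fb;\theta]-\Ub^*(\Fb)\|\le\varepsilon\qquad\text{for all }\Fb\in\mcD.
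\end{equation}
\item[(ii)] For arbitrary $\mcD$, including $\mcD=\real^M$, the same conclusion holds if and only if each component of $\Ub^*$ is a uniform limit on $\mcD$ of functions in $\mcA$.
\end{enumerate}
Whenever the conclusion holds, every sufficiently large $L$ can be used, with $d$ independent of $L$.
\end{theorem}

The proof rests on two lemmas. The first approximates a continuous function by maxima.

\begin{lemma}\label{lem:approx}
Let $K\subset\real^M$ be nonempty and compact, let $g:K\to\real$ be continuous, and let $\eta>0$. Then some $\hat g\in\mcA$ satisfies $|\hat g-g|\le\eta$ on $K$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $|g(\Fb)-g(\Zb)|\le\eta$ whenever $\Fb,\Zb\in K$ and $\|\Fb-\Zb\|\le2\delta$. Cover $K$ by finitely many balls of radius $\delta$ with centers $\Zb_k\in K$, and take $\lambda>0$ with $3\lambda\delta^2\ge\max g-\min g$. The functions
\[
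b_k(\Fb):=\lambda\bigl(\|\Fb\|^2-\|\Fb-\Zb_k\|^2\bigr)=\lambda\bigl(2\Zb_k\cdot\Fb-\|\Zb_k\|^2\bigr)
\]
are affine, so $\mcA$ contains
\begin{equation}\label{eqn:formula}
\hat g(\Fb):=\max_k\bigl(b_k(\Fb)+g(\Zb_k)\bigr)-\max_k b_k(\Fb).
\end{equation}
Fix $\Fb\in K$ and an index $i$ with $\|\Fb-\Zb_i\|\le\delta$. If $\|\Fb-\Zb_k\|>2\delta$, then
\[
b_i(\Fb)-b_k(\Fb)>3\lambda\delta^2\ge|g(\Zb_k)-g(\Zb_i)|,
\]
so $k$ attains neither maximum and can be deleted from both. Every remaining $k$ has $|g(\Zb_k)-g(\Fb)|\le\eta$. Replacing these values $g(\Zb_k)$ by $g(\Fb)$ changes the right-hand side of \eqref{eqn:formula} by at most $\eta$, and turns it into $g(\Fb)$.
\end{proof}

The second lemma evaluates maxima with an IFNO.

\begin{lemma}\label{lem:exact}
Let $\Gb:\real^M\to\real^M$ have all its components in $\mcA$. Then there are $d,N\ge1$ such that, for every $L\ge N$ and $\Delta t>0$, some $\theta$ gives $\mcG[\Fb;\theta]=\Gb(\Fb)$ for all $\Fb\in\real^M$.
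\end{lemma}

\begin{proof}
The identity $\max_k a_k=\max_k(a_k-a_1)+\max\{0,a_1\}-\max\{0,-a_1\}$ expresses any max-affine function through maxima that have $0$ among their arguments. Repeating arguments so that all lists have the same length, we can therefore write
\begin{equation}\label{eqn:form}
G_j=\sum_{r=1}^n w_{jr}\,\mu_r,\qquad \mu_r=\max\{a_{r,0},\dots,a_{r,N}\},\qquad a_{r,0}=0,
\end{equation}
with real numbers $w_{jr}$ and affine functions $a_{r,k}(\Fb)=\sum_j\alpha_{r,k,j}F_j+\beta_{r,k}$. Take $d=n(N+1)$ and label the feature channels by the pairs $(r,k)$, with $k$ read modulo $N+1$. Let $\Pi$ be the cyclic shift, $(\Pi\sv)(r,k)=\sv(r,k+1)$. In \eqref{eqn:lift} and \eqref{eqn:layer}, choose
\[
\hb_j^0(r,k)=\alpha_{r,k,j}F_j+\frac{\beta_{r,k}}{M},\qquad V=\frac{\Pi-I}{M\Delta t},\qquad \bm c_j=\bm 0.
\]
Then $\sv^0(r,k)=a_{r,k}(\Fb)$ and $\hb_j^{l+1}=\hb_j^l+\frac1M\sigma(\Pi\sv^l-\sv^l)$. Summing over $j$ and using \eqref{eqn:max}, we get
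\begin{equation}\label{eqn:ring}
\sv^{l+1}(r,k)=\max\{\sv^l(r,k),\,\sv^l(r,k+1)\}.
\end{equation}
By induction $\sv^l(r,k)=\max\{a_{r,k}(\Fb),\dots,a_{r,k+l}(\Fb)\}$, which equals $\mu_r(\Fb)$ once $l\ge N$.

Channel $(r,0)$ starts from zero at every node, and all nodes receive the same increments. Hence $\hb_j^L(r,0)=\sv^L(r,0)/M=\mu_r(\Fb)/M$. In \eqref{eqn:proj}, take $Q_{1,j}=I$, zero biases, and $Q_{2,j}\hb=M\sum_r w_{jr}\hb(r,0)$. By \eqref{eqn:form}, the output at node $j$ is $G_j(\Fb)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Assumption~\ref{asp:2}, some iterate $\Ub^l$ is within $\varepsilon/2$ of $\Ub^*$ on $\mcD$. Since $\mcR$ is continuous, $\Ub^l$ is a continuous function of $\Fb\in\real^M$. Apply Lemma~\ref{lem:approx} to each of its components, with $K=\overline{\mcD}$ and $\eta=\varepsilon/(2\sqrt M)$. The resulting map $\Gb$ is within $\varepsilon$ of $\Ub^*$ on $\mcD$. By Lemma~\ref{lem:exact}, it is an IFNO of fixed width and of any sufficiently large depth.

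(ii) Sufficiency, with the same freedom in $L$, is immediate from Lemma~\ref{lem:exact}. For necessity, note that sums, nonnegative multiples and pairwise maxima of max-affine functions are max-affine. Thus $\mcA$ is a vector space that contains the affine functions, and it is closed under $\sigma$ because $\sigma(u-v)=\max\{u,v\}-v$. The layers \eqref{eqn:lift}--\eqref{eqn:proj} use only affine operations and $\sigma$. Every component of every IFNO therefore lies in $\mcA$, and \eqref{eqn:goal} with $\varepsilon\to0$ gives the stated condition.
\end{proof}

\section{A Counterexample: Nonlinear Flow Through a Porous Medium}\label{sec:example}

It remains to show that the condition in Theorem~\ref{thm:main}(ii) does not follow from the assumptions. Let $\psi$ be the inverse of $t\mapsto2t+\sin t$. Consider Darcy's equation on $(0,1)$ with the pressure-dependent permeability $\psi'(u)\in[1/3,1]$,
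\[
-\bigl(\psi'(u)u'\bigr)'=-\bigl(\psi(u)\bigr)''=f,
\]
under Dirichlet conditions. For $M\ge3$, $\Delta x=1/(M-1)$ and $x_j=(j-1)\Delta x$, central differences give
\begin{equation}\label{eqn:darcy}
U_1=F_1,\qquad U_M=F_M,\qquad -\frac{\psi(U_{j-1})-2\psi(U_j)+\psi(U_{j+1})}{\Delta x^2}=F_j\quad(1<j<M).
\end{equation}

\begin{proposition}\label{prop:darcy}
The solution map of \eqref{eqn:darcy} satisfies Assumptions~\ref{asp:1}--\ref{asp:2} with $\mcD=\real^M$, but every IFNO has
\[
\sup_{\Fb\in\real^M}\|\mcG[\Fb;\theta]-\Ub^*(\Fb)\|\ge1.
\]
\end{proposition}

\begin{proof}
In the unknowns $\psi(U_j)$, the system \eqref{eqn:darcy} is the discrete Poisson problem with boundary values $\psi(F_1)$ and $\psi(F_M)$. It therefore has a unique solution $\Ub^*(\Fb)$, which is continuous in $\Fb$. The map $\mcR(\Ub,\Fb):=\Ub^*(\Fb)-\Ub$ satisfies Assumption~\ref{asp:1} with $m=1$. Assumption~\ref{asp:2} holds because $\Ub^l=\Ub^*$ for all $l\ge1$.

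Now take $\Fb=[0,t,\dots,t,0]$. Central differences are exact on quadratics, so $\psi(U_j^*)=t\,x_j(1-x_j)/2$. In particular, $U_2^*=2ct+\sin(ct)$ with $c=x_2(1-x_2)/2>0$. The output of an IFNO at node $2$ lies in $\mcA$, so it is an affine function of $t$ for all large $t$. The error at that node is then $|\sin(ct)+\alpha t+\beta|$ for some constants $\alpha,\beta$. Its upper limit as $t\to\infty$ is infinite if $\alpha\ne0$, and is $1+|\beta|$ if $\alpha=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a fixed grid, ReLU IFNOs represent exactly the maps with components in $\mcA$, and their universality on bounded sets follows from the single formula \eqref{eqn:formula}. The fixed point solver serves only to supply a continuous approximation of $\Ub^*$, and its Lipschitz constant plays no role. The network we construct is nevertheless a convergent fixed point iteration in its own right: by \eqref{eqn:ring}, its features stop changing after $N$ layers.

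Like the theorem of \cite{you}, the result is qualitative, concerns a fixed grid, and allows the lifting and projection parameters to vary from node to node. The width we obtain is governed by a covering number of $\mcD$ and can be exponential in $M$. Efficient bounds would require more information on the governing law. Indeed, the choice of $\mcR$ in Proposition~\ref{prop:darcy} shows that every continuous solution map on $\real^M$ satisfies Assumptions~\ref{asp:1}--\ref{asp:2}.

\end{document}
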